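\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amssymb,bm,enumitem,geometry,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\na}{\nabla}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathcal W}
\newcommand{\HH}{\mathbb H}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\LS}{\rho_{\mathrm{LS}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}

\title{Uniform log-Sobolev inequalities for mean field particles with non-smooth semi-convex energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
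\maketitle

\begin{abstract}
In \cite{M24}, P. Monmarch\'e proved uniform log-Sobolev inequalities for mean field particles with a semi-convex energy whose second derivative in the measure is bounded. We show that the convex part of the energy need not be differentiable even once. It may be any supremum of affine functionals $\int f\dd\mu-c(f)$, with $f$ in a compact subset of $\mathcal C^2_b$ or in a ball of a Hilbert space embedded in $\mathcal C_b^2$. The inequality holds as soon as the concavity $\lambda$ is smaller than the log-Sobolev constant $\rho$ of the local equilibria, which is the optimal threshold, and no auxiliary cost function is needed. If the convex part has a uniformly continuous first derivative, we obtain the optimal constant $\rho-\lambda-o(1)$. Compactness in $\mathcal C_b^2$ cannot be relaxed to boundedness: we construct a flat-convex energy of the latter kind whose spectral gap is stretched-exponentially small along a sequence of particle numbers.
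\end{abstract}

\section{Settings and results}

\subsection{Notations}

Let $\mathcal P_0$ be the set of finitely supported probability measures on $\R^d$, and let $\W_1,\W_2$ be the Wasserstein distances. Given an energy $F:\mathcal P_0\to\R$ and $\bx=(x_1,\dots,x_N)\in\R^{dN}$, set
\[
\mu_{\bx}=\frac1N\sum_{i=1}^N\delta_{x_i}\,,\qquad U_N(\bx)=NF(\mu_{\bx})\,,\qquad m_*^N\propto e^{-U_N}\,.
\]
We write $\bx^{i\to z}$ for the configuration $\bx$ with $x_i$ replaced by $z$. Two configurations are \emph{neighbours} if they differ in at most one particle.

A probability measure $\pi$ on $\R^n$ satisfies a log-Sobolev inequality (LSI) with constant $\rho>0$ if
\[
\Ent_\pi(u^2):=\int u^2\ln\frac{u^2}{\int u^2\dd\pi}\,\dd\pi\le\frac2\rho\int|\na u|^2\dd\pi
\]
for all $u\in\mathcal C_c^1$, and hence for all $u\in \mathcal C^1$ with $u,\na u\in L^2(\pi)$. This is the normalization of \cite{M24}. The best constant is denoted by $\LS(\pi)$, and the relative entropy by $\mathcal H(\cdot|\cdot)$.

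We use the following classical facts \cite{BGL,OV,BGL01}. If $\pi$ has a density and satisfies an LSI with constant $\rho$, then it satisfies the Poincar\'e and Talagrand inequalities
\[
\Var_\pi(u)\le\frac1\rho\int|\na u|^2\dd\pi\,,\qquad \W_2^2(\nu,\pi)\le\frac2\rho\mathcal H(\nu|\pi)\,,
\]
and $\int e^{a|z|^2/2}\pi(\dd z)<\infty$ for $a<\rho$ (Herbst). Moreover, the probability measure proportional to $e^{-r}\pi$ satisfies an LSI with constant $\rho e^{-\osc r}$, where $\osc r=\sup r-\inf r$ (Holley--Stroock).

Finally, $\mathcal C_b^2=\mathcal C_b^2(\R^d)$ is equipped with the norm
\[
\|f\|=\max\left(2\|f\|_\infty,\|\na^2f\|_\infty\right),
\]
where matrices carry the operator norm. This norm also controls $\|\na f\|_\infty$.

\subsection{Motivations and related works}

\paragraph{General bibliography.} A lower bound on $\LS(m_*^N)$ that is independent of $N$ gives a relaxation rate for the Langevin particle system, and concentration bounds at equilibrium, that do not deteriorate with the number of particles. Such bounds were obtained for convex potentials in \cite{Malrieu} and for weak pair interactions in \cite{GLWZ}. Their relation to phase transitions is studied in \cite{DGPS}. General criteria based on one-particle conditional laws and on the mixed second derivatives of the Hamiltonian can be found in \cite{Ledoux,OR,Marton}.

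\paragraph{Specific recent works.} Flat-convex energies, that is, energies that are convex along mixtures, were treated by Wang \cite{Wang} and by Chewi, Nitanda and Zhang \cite{CNZ}. Monmarch\'e \cite{M24} then allowed a limited amount of concavity. All three works assume a bound on the second derivative $D_m^2F=\na_z\na_{z'}\frac{\delta^2F}{\delta m^2}$.

Later progress concerns the amount of concavity. For pair interactions, Bauerschmidt, Bodineau and Dagallier \cite{BBD} give a criterion on a coarse-grained free energy, and Wang \cite{Wang25} derives defective inequalities from their mean field counterparts. Monmarch\'e \cite{M26} obtains a uniform LSI from a Polyak--\L ojasiewicz inequality and uniqueness of the minimizer, for a class of differentiable energies whose concave part depends on finitely many moments. For pair interactions on the torus, Delgadino, Gvalani and Rosenzweig \cite{DGR} identify the limit of $\LS(m_*^N)$ exactly. Coulomb pair interactions are considered in \cite{GLNW}.

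In all these works the energy is differentiable in the measure, and often quadratic. This excludes many energies used in optimization: two-layer networks trained with the hinge or absolute loss, worst-case objectives, and distances to a target such as the unsquared maximum mean discrepancy. Regularizing them and applying \cite{M24} does not help. If a kink of $F$ is smoothed while $U_N$ changes by a bounded amount, then $D_m^2F$ becomes of order $N$, whereas \cite[Theorem 2]{M24} requires $N$ to be at least of order $\|D_m^2F\|_\infty^2$. We know of no earlier uniform LSI for such a class of energies outside the log-concave setting.

\subsection{Results}

We consider the sum of a regular semi-convex energy and a flat-convex energy that may be rough.

\begin{assu}\label{A1} The energy is $F=F_0+F_1$, and there are $M,\lambda,K\ge0$ and $\rho>0$ such that the following holds.
\begin{enumerate}[label=(\roman*)]
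\item\label{Ai} $F_0$ has a flat derivative $\frac{\delta F_0}{\delta m}(\mu,\cdot)\in\mathcal C^1$, meaning that for all $\mu,\nu\in\mathcal P_0$,
\[
F_0(\nu)-F_0(\mu)=\int_0^1\int\frac{\delta F_0}{\delta m}\big((1-s)\mu+s\nu,\cdot\big)\,\dd(\nu-\mu)\,\dd s\,.
\]
Its gradient $D_mF_0=\na_z\frac{\delta F_0}{\delta m}$ satisfies $|D_mF_0(\mu,z)-D_mF_0(\nu,z)|\le M\W_1(\mu,\nu)$.
\item\label{Aii} For all $\mu,\nu\in\mathcal P_0$ and $t\in[0,1]$,
\[
F_0\big((1-t)\mu+t\nu\big)\le(1-t)F_0(\mu)+tF_0(\nu)+t(1-t)\frac\lambda2\W_2^2(\mu,\nu)\,.
\]
\item\label{Aiii} There are a bounded convex set $\K\subset\mathcal C_b^2$ and a function $c:\K\to\R\cup\{+\infty\}$, bounded below and not identically $+\infty$, such that
\begin{equation}\label{eq:F1}
F_1(\mu)=\sup_{f\in\K}\left\{\int f\dd\mu-c(f)\right\}.
\end{equation}
\item\label{Aiv} For all $\mu\in\mathcal P_0$ and $f\in\K$, the function $\exp(-\frac{\delta F_0}{\delta m}(\mu,\cdot)-f)$ is integrable, and the associated probability measure (a \emph{local equilibrium}) satisfies an LSI with constant $\rho$.
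\item\label{Av} For all $\mu\in\mathcal P_0$ and $f\in\K$, the function $\frac{\delta F_0}{\delta m}(\mu,\cdot)+f+\frac K2|\cdot|^2$ is convex.
\end{enumerate}
\end{assu}

The energies of \cite[Assumptions 1 and 2]{M24} satisfy \ref{Ai}--\ref{Aiv} with $F_1=0$, $\K=\{0\}$ and $M=\|D_m^2F\|_\infty$; see \cite[Remark 1]{M24}. Condition \ref{Av} will not be needed in that case. We will check that $e^{-U_N}$ is integrable whenever $\lambda<\rho$.

Our first result applies when moving one particle has little effect on the maximizer in \eqref{eq:F1}.

\begin{thm}\label{thm:slow}
Under Assumption~\ref{A1}, let $N\ge1$. Suppose that the supremum defining $F_1(\mu_{\bx})$ is attained at some $f_{\bx}\in\K$, with $(\bx,z)\mapsto f_{\bx}(z)$ measurable, and that $\|f_{\bx}-f_{\bx'}\|\le\eps_N$ for all neighbours $\bx,\bx'$. Then
\[
\LS(m_*^N)\ge\rho-\lambda-\frac{14M\sqrt d}{N}-(1+K+\rho)\eps_N\,,
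\]
provided the right hand side is positive. If $\eps_N=0$, condition \ref{Av} can be dropped.
\end{thm}

In particular, if the maximizer in \eqref{eq:F1} is a uniformly continuous function of $\mu$, from total variation to $\mathcal C_b^2$, then $\liminf_N\LS(m_*^N)\ge\rho-\lambda$. Any modulus of continuity is allowed.

To dispense with differentiability altogether, we add a condition on the set $\K$ alone.

\begin{assu}\label{A2}
The set $\K$ is a closed bounded subset of a Hilbert space of functions $(\HH,|\cdot|_\HH)$. For each $\eps>0$ there is $\delta(\eps)>0$ such that, for all $f,g\in\K$,
\[
|f-g|_\HH\le\delta(\eps)\quad\Longrightarrow\quad\|f-g\|\le\eps\,.
\]
We write $L=\sup_{f\in\K}|f|_\HH$.
\end{assu}

\begin{rem}\label{rem}
Assumption~\ref{A2} holds in each of the following cases.
\begin{itemize}
\item The set $\K$ is compact in $\mathcal C_b^2$. Take $\HH=L^2(\gamma)$, with $\gamma$ the standard Gaussian measure: the inclusion $\K\to\HH$ is continuous and injective on a compact set, so its inverse is uniformly continuous. Relative compactness is enough, since Assumption~\ref{A1} passes to the closure of $\K$, with $c=+\infty$ at the new points.
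\item The set $\K$ is a closed ball of a Hilbert space on which $\|\cdot\|\le b|\cdot|_\HH$. Then $\delta(\eps)=\eps/b$.
\end{itemize}
\end{rem}

The following is our main result.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{A1} and \ref{A2}, suppose that $\lambda<\rho$ and set $\eps=\frac{\rho-\lambda}{4(1+K+\rho)}$. Then, for every $N\ge1$ such that $N\ge 56M\sqrt d/(\rho-\lambda)$,
\[
\LS(m_*^N)\ge\frac{\rho-\lambda}{2}\exp\left(-\frac{\eps L^2}{2\delta(\eps)^2}\right).
\]
\end{thm}

This bound depends neither on $N$ nor on the function $c$. Theorems~\ref{thm:slow} and \ref{thm:main} are proven in Section~\ref{sec:LSI}, using a criterion established in Section~\ref{sec:criterion}.

One might expect flat-convexity and one-particle inequalities to be sufficient on their own. The next result, proven in Section~\ref{sec:counter}, shows that they are not.

\begin{thm}\label{thm:counter}
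Let $d\ge7$ and $F_0(\mu)=\frac12\int|z|^2\mu(\dd z)$. There is an energy $F_1$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Assumption~\ref{A1} holds with $\lambda=M=0$ and $\rho=1/2$, and the functions of $\K$ are supported in a common ball.
\item For every $N$, the law under $m_*^N$ of one particle given the others satisfies an LSI with constant $1/2$.
\item For some $c_0>0$ and infinitely many $N$, the Poincar\'e constant of $m_*^N$, and hence $\LS(m_*^N)$, is at most $\exp(-c_0N^{1/9})$.
\end{enumerate}
\end{thm}

\subsection{Discussion and examples}

\subsubsection{Sharpness of the restriction on $\lambda$}

We use the Gaussian example of \cite{GLWZ,M24}: $d=1$, $F_1=0$ and $F_0(\mu)=\frac12\int z^2\dd\mu-\frac a2(\int z\,\dd\mu)^2$ with $a>0$. Here $\rho=1$ and $\lambda=a$, and the smallest eigenvalue of $\na^2U_N$ is $1-a$. Thus $\LS(m_*^N)=\rho-\lambda$ when $\lambda<\rho$, and $m_*^N$ does not exist otherwise. Neither the threshold in Theorem~\ref{thm:main} nor the leading term in Theorem~\ref{thm:slow} can be improved in terms of $\rho$ and $\lambda$. For a given pair interaction, the criteria of \cite{BBD,DGR} may of course allow more concavity.

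\subsubsection{Sharpness of the regularity}

Suppose that $\K$ is bounded in the H\"older space $\mathcal C^s$ and that its elements are supported in a common ball. A typical example is the distance $F_1(\mu)=\sup_{f\in\K}\int f\dd(\mu-\nu_0)$ to a target $\nu_0$. If $s>2$, then $\K$ is relatively compact in $\mathcal C_b^2$ by the Arzel\`a--Ascoli theorem, and Assumption~\ref{A1} with $\lambda<\rho$ implies a uniform LSI in every dimension. By Theorem~\ref{thm:counter}, this implication is false for $s=2$ when $d\ge7$.

We do not know what happens at $s=2$ in smaller dimensions, nor whether the constant $\rho-\lambda-o(1)$ remains valid in the setting of Theorem~\ref{thm:main}.

\subsubsection{Comparison in the smooth case}

Take $F_1=0$. Using semi-convexity alone, \cite[Section 1.4.2]{M24} obtains for $d>2$ a constant of order $N^{-1+2/d}$, under the condition $4\lambda<\rho$. To get a uniform constant, that work assumes an auxiliary cost function with a parameter $\lambda'<\rho/4$. A conditional Poincar\'e inequality is assumed in both cases. Theorem~\ref{thm:slow} gives $\rho-\lambda-O(1/N)$ without either assumption.

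The two sets of hypotheses are not formally nested, because $\lambda'$ measures concavity only relative to the minimizer of the free energy. In the examples of \cite[Sections 1.4.3 and 1.4.4]{M24}, the condition $4\lambda'<\rho$ reads $\lambda<\rho/2$, so the admissible range is doubled.

\subsubsection{Parametrized energies with a non-smooth loss}

Let $P$ be a probability measure on a space of data $\zeta$, and let $\varphi(z,\zeta)$ be measurable with $\|\varphi(\cdot,\zeta)\|\le b$ for all $\zeta$. Consider
\[
F(\mu)=\int V\dd\mu+R\left(\int\varphi(z,\cdot)\mu(\dd z)\right),
\]
where $V\in\mathcal C^1$ is $\eta$-strongly convex and $R:L^2(P)\to\R$ is convex and $L$-Lipschitz. This covers two-layer networks with bounded smooth neurons and the hinge or absolute loss. It also covers $R(w)=\|w-w_0\|_{L^2(P)}$ and maxima of finitely many such losses.

By convex duality, the second term has the form \eqref{eq:F1}, where $\K$ is the set of functions $\int h(\zeta)\varphi(\cdot,\zeta)P(\dd\zeta)$ with $\|h\|_{L^2(P)}\le L$. With the quotient norm, this is the second case of Remark~\ref{rem}. We can take $M=\lambda=0$, $K=Lb$ and $\rho=\eta e^{-Lb}$, the last by the Bakry--\'Emery and Holley--Stroock criteria. Theorem~\ref{thm:main} gives
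\[
\LS(m_*^N)\ge\frac\rho2\exp\left(-\frac{2L^2b^2(1+Lb+\rho)}{\rho}\right)
\]
for all $N\ge1$ and all $d$. An attraction $\frac\alpha2\iint|z-z'|^2\mu(\dd z)\mu(\dd z')$ with $0\le 2\alpha<\rho$ can be added to $F_0$, and the LSI remains uniform for large $N$.

For an intermediate case, take $F_1(\mu)=|\int\varphi\,\dd\mu|^p$ with $\varphi\in\mathcal C_b^2$ and $1<p<2$. The second derivative is unbounded in general, but Theorem~\ref{thm:slow} applies with $\eps_N=O(N^{1-p})$.

\section{A criterion without second derivatives}\label{sec:criterion}

For a function $v$ that is differentiable at $z$, write
\[
\B_v(y,z)=v(y)-v(z)-\na v(z)\cdot(y-z)\,.
\]

\begin{prop}\label{prop}
Let $U$ be locally Lipschitz on $\R^{dN}$ with $e^{-U}$ integrable, and let $\rho>0$ and $K,\kappa,\eps\ge0$. For each $i$ and $\bx$, let $v_i\in\mathcal C^1(\R^d)$ depend on $\bx$ measurably and only through $(x_j)_{j\neq i}$. Suppose that:
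\begin{enumerate}[label=(\alph*)]
\item the probability measure proportional to $e^{-v_i}$ satisfies an LSI with constant $\rho$;
\item $\B_{v_i}(y,z)\ge-\frac K2|y-z|^2$ for all $y,z$;
\item the function $r_i(z)=U(\bx^{i\to z})-v_i(z)$ has oscillation at most $\eps$;
\item for almost every $\bx$ and every $\by$,
\[
\B_U(\by,\bx)\ge\sum_{i=1}^N\B_{v_i}(y_i,x_i)-\frac\kappa2|\by-\bx|^2\,.
\]
\end{enumerate}
If $t:=\rho-\kappa-\eps(K+\rho)>0$, then $m\propto e^{-U}$ satisfies an LSI with constant $t$. If $\eps=0$, condition (b) can be dropped.
\end{prop}

No derivative of $r_i$ enters the constant. The proof builds on Cordero-Erausquin's transport proof of the LSI \cite{CE}. We split the transport map into one-particle moves, an idea used with triangular maps by Ascolani, Lavenant and Zanella \cite{ALZ} for log-concave measures. We then write the one-particle inequality as a comparison between two integrals of non-negative measures, so that a Holley--Stroock argument applies to it.

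We use the following facts about a convex function $\psi:\R^n\to\R$; see \cite[Chapters 2 and 4]{Villani} and \cite[Lemma 5.5.3]{AGS}.
\begin{itemize}
\item At almost every point, $\psi$ has a second order expansion, with Hessian $\na^2\psi\ge0$. Its distributional Laplacian $\Delta\psi$ is a Radon measure, and $\Delta\psi\ge\operatorname{tr}(\na^2\psi)\,\dd z$.
\item Let $p$ be a compactly supported probability density and $q$ its image under $\na\psi$. Then $\W_2^2(p,q)=\int|\na\psi(z)-z|^2p(\dd z)$. The measure $q$ has a density if and only if $\det\na^2\psi>0$ $p$-almost everywhere, and in that case
\begin{equation}\label{eq:MA}
p=(q\circ\na\psi)\det\na^2\psi\qquad p\text{-almost everywhere.}
\end{equation}
\item Any two compactly supported probability densities are related in this way by some convex Lipschitz $\psi$ (Brenier's theorem).
\end{itemize}

\begin{lem}\label{lem:fibre}
Let $v\in\mathcal C^1(\R^d)$ satisfy (a) and (b), let $r$ be locally Lipschitz with $\osc r\le\eps$, and let $t>0$ be as above. Let $u\in\mathcal C^1_c(\R^d)$, let $\psi$ be convex and Lipschitz, and set $\xi(z)=\na\psi(z)-z$. Then
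\[
\int\left[\ln\det\na^2\psi+v-v\circ\na\psi-\na r\cdot\xi+\frac\kappa2|\xi|^2\right]u^2e^{-v-r}\le\frac2t\int|\na u|^2e^{-v-r}\,.
\]
If $\eps=0$, condition (b) can be dropped.
\end{lem}

\begin{proof}
The positive part of $u^2\ln\det\na^2\psi$ is integrable, since $\ln\det\na^2\psi\le\operatorname{tr}\na^2\psi-d$. If its negative part is not integrable, or if $u=0$, there is nothing to prove. Otherwise, set
\begin{gather*}
J_r=\int\left[\ln\det\na^2\psi+v-v\circ\na\psi-\na r\cdot\xi\right]u^2e^{-v-r}\,,\\
Q_r=\int|\xi|^2u^2e^{-v-r}\,,\qquad E_r=\int|\na u|^2e^{-v-r}\,.
\end{gather*}

\emph{Step 1: the case $r=0$.} By homogeneity, we may assume that $\pi=e^{-v}$ and $p=u^2\pi$ are probability densities. Let $q$ be the image of $p$ under $\na\psi$, and set $a=\mathcal H(p|\pi)^{1/2}$ and $b=\mathcal H(q|\pi)^{1/2}$. By \eqref{eq:MA}, $J_0=a^2-b^2$. By the triangle and Talagrand inequalities, $Q_0=\W_2^2(p,q)\le\frac2\rho(a+b)^2$. Since $t\le\rho$,
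\begin{equation}\label{eq:r0}
J_0+\frac{\rho-t}2Q_0\le2a(a+b)-\frac t\rho(a+b)^2\le\frac\rho ta^2\le\frac2tE_0\,,
\end{equation}
where the last step is the LSI for $\pi$. This proves the lemma when $\eps=0$.

\emph{Step 2: change of weight.} Define the compactly supported measure
\begin{multline*}
\Lambda(\dd z)=u^2\left[\Delta\psi(\dd z)-(d+\ln\det\na^2\psi)\,\dd z\right]\\
+u^2\left[\B_v(\na\psi(z),z)+\frac K2|\xi|^2\right]\dd z+\frac1{2t}|2\na u+tu\xi|^2\,\dd z\,.
\end{multline*}
Each of the three terms is non-negative, and $\Lambda$ does not depend on $r$. The distributional divergence of $\xi$ is $\Delta\psi-d$, and $u^2e^{-v-r}$ is Lipschitz with compact support. Therefore
\[
\int u^2e^{-v-r}(\Delta\psi(\dd z)-d\,\dd z)=\int\left[u^2\na(v+r)-2u\na u\right]\cdot\xi\,e^{-v-r}\,.
\]
Expanding the square in $\Lambda$, we find
\begin{equation}\label{eq:identity}
\int e^{-v-r}\dd\Lambda=\frac2tE_r-J_r+\frac{K+t}2Q_r\,.
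\end{equation}
This identity also holds with $r$ replaced by $0$, so \eqref{eq:r0} says that $\int e^{-v}\dd\Lambda\ge\frac{K+\rho}2Q_0$. As $\Lambda\ge0$,
\[
\int e^{-v-r}\dd\Lambda\ge e^{-\sup r}\,\frac{K+\rho}2Q_0\ge e^{-\eps}\,\frac{K+\rho}2Q_r\ge\frac{K+t+\kappa}2Q_r\,.
\]
Together with \eqref{eq:identity}, this gives $J_r+\frac\kappa2Q_r\le\frac2tE_r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $u\in\mathcal C^1_c(\R^{dN})$ satisfy $\int u^2\dd m=1$, and let $B$ be a ball. Choose a convex Lipschitz $\psi$ whose gradient sends $u^2m$ to $m(\cdot\,|B)$, and set $\xi_i=\na_i\psi(\bx)-x_i$. By \eqref{eq:MA}, $u^2m$-almost everywhere,
\[
\ln u^2(\bx)+\ln m(B)=U(\bx)-U(\na\psi(\bx))+\ln\det\na^2\psi(\bx)\,.
\]
By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Together with (d), this bounds the right hand side by $\sum_ij_i(\bx)$, where
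\begin{align*}
j_i&=\ln\det\na^2_{ii}\psi-\na_iU\cdot\xi_i-\B_{v_i}(\na_i\psi,x_i)+\frac\kappa2|\xi_i|^2\\
&=\ln\det\na^2_{ii}\psi+v_i(x_i)-v_i(\na_i\psi)-\na r_i(x_i)\cdot\xi_i+\frac\kappa2|\xi_i|^2\,.
\end{align*}
On the support of $u$ we have $j_i\le\operatorname{tr}\na^2\psi+C$ for some constant $C$. This follows from the first line and (b), or from the second line if $\eps=0$. Hence Fubini's theorem applies to $j_iu^2m$.

For almost every $(x_j)_{j\ne i}$, the function $z\mapsto\psi(\bx^{i\to z})$ is convex and Lipschitz, with gradient $\na_i\psi$ and Hessian $\na_{ii}^2\psi$ at almost every $z$. We apply Lemma~\ref{lem:fibre} in the variable $x_i$, integrate over the other variables and sum over $i$. This gives
\[
\Ent_m(u^2)+\ln m(B)\le\frac2t\int|\na u|^2\dd m\,.
\]
It remains to let $B$ increase to $\R^{dN}$.
\end{proof}

\section{Log-Sobolev inequality}\label{sec:LSI}

\subsection{A one-particle perturbation lemma}

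The next lemma accounts for the interaction of a particle with itself through $F_0$. It is in the spirit of \cite{AS}, but we need a loss that vanishes with the size of the perturbation.

\begin{lem}\label{lem:pert}
Let $\pi$ be a positive continuous probability density on $\R^d$ with mean $z_0$, satisfying an LSI with constant $\rho$. Let $R\in\mathcal C^1$ satisfy $|\na R(z)|\le a|z-z_0|$, with $13a\sqrt d<\rho$. Then the probability measure proportional to $e^{-R}\pi$ satisfies an LSI with constant $\rho-13a\sqrt d$.
\end{lem}

\begin{proof}
After an affine change of variables, $z_0=0$, $\rho=1$ and $\eta:=a\sqrt d<1/13$. Write $\|\cdot\|_2$ for the norm of $L^2(\pi)$. The Poincar\'e inequality gives $\int|z|^2\dd\pi\le d$, and then $\Var_\pi(R)\le\eta^2$.

\emph{Step 1: weighted bounds.} Let $g\in\mathcal C^1$ satisfy $\|g\|_2=1$ and $\|\na g\|_2<\infty$, and let $(X,Y)$ be an optimal coupling of $g^2\pi$ and $\pi$. The Talagrand and log-Sobolev inequalities give $\mathbb E|X-Y|^2\le4\|\na g\|_2^2$. Moreover $|R(X)-R(Y)|\le a|X-Y|(|Y|+\frac12|X-Y|)$. Therefore
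\begin{equation}\label{eq:weights}
\|g\na R\|_2\le\eta(1+2\|\na g\|_2)\,,\qquad\mathbb E|R(X)-R(Y)|\le2\eta(\|\na g\|_2+\|\na g\|_2^2)\,.
\end{equation}
Set $\chi=e^{-R/2}$. Both $\chi$ and $\na\chi$ are in $L^2(\pi)$, by Herbst's bound. Add a constant to $R$ so that $\int\chi\,\dd\pi=1$. The first inequality in \eqref{eq:weights} gives $\|\na\chi\|_2\le\eta\|\chi\|_2$, and the Poincar\'e inequality then gives $\|\chi-1\|_2<1$.

By Jensen's inequality, $\int R\,\dd\pi\ge0$ and $\int R\chi^2\dd\pi=-\int\chi^2\ln\chi^2\dd\pi\le0$. The second inequality in \eqref{eq:weights}, applied to $\chi/\|\chi\|_2$, thus yields $0\le\int R\,\dd\pi\le\eta$. Hence $\int|R|\dd\pi\le2\eta$. Using \eqref{eq:weights} again and homogeneity, for all $g\in\mathcal C^1$ with $g,\na g\in L^2(\pi)$,
\begin{equation}\label{eq:R}
\int|R|g^2\dd\pi\le2\eta\left(\|g\|_2^2+\|g\|_2\|\na g\|_2+\|\na g\|_2^2\right).
\end{equation}

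\emph{Step 2: a scalar inequality.} For $s\neq0$, let $q(s)=s^{-2}[(1+s)^2\ln((1+s)^2)-(1+s)^2+1]$, and let $q(0)=2$. Then
\[
sq'(s)=2-4k(s)\,,\qquad k(s)=\frac{(1+s)\ln|1+s|-s}{s^2}\,.
\]
For $s\ge-1$ we have $k(s)\in[0,1]$. For $s=-1-w$ with $w>0$, we have $k(s)=\frac{1+w-w\ln w}{(1+w)^2}\in[-\frac1e,1+\frac1e]$. Thus $|sq'(s)|\le4$, and
\begin{equation}\label{eq:q}
q(s)\le q(\chi s)+4|\ln\chi|=q(\chi s)+2|R|\,.
\end{equation}

\emph{Step 3: comparison of entropies.} It suffices to prove the LSI for $u\in\mathcal C^1$ positive and bounded, with bounded gradient. The function $\beta\mapsto\|u\chi+\beta(1-\chi)\|_2-\beta$ is positive at $0$ and negative for large $\beta$. Let $\beta>0$ be one of its zeros, and set $g=(u-\beta)\chi$ and $G=\|\na g\|_2$. Then $\|\beta+g\|_2=\beta$, and $\beta':=\int(\beta+g)\dd\pi=\int u\chi\,\dd\pi$ lies in $[0,\beta]$. It follows that
\[
\|g\|_2^2=2\beta^2-2\beta\beta'\le2(\beta^2-\beta'^2)=2\Var_\pi(g)\le2G^2\,.
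\]
By \eqref{eq:R}, $\int|R|g^2\dd\pi\le9\eta G^2$. Using \eqref{eq:q} and then the LSI for $\pi$,
\begin{align*}
\int\left[u^2\ln\frac{u^2}{\beta^2}-u^2+\beta^2\right]\chi^2\dd\pi&=\int g^2q\left(\frac{u-\beta}\beta\right)\dd\pi\le\int g^2q\left(\frac g\beta\right)\dd\pi+18\eta G^2\\
&=\Ent_\pi\big((\beta+g)^2\big)+18\eta G^2\le2(1+9\eta)G^2\,.
\end{align*}
With $\pi'=\chi^2\pi/\|\chi\|_2^2$, the left hand side is at least $\|\chi\|_2^2\,\Ent_{\pi'}(u^2)$, which is its minimum over $\beta>0$. Finally, by \eqref{eq:weights},
\[
G\le\|\chi\na u\|_2+\tfrac12\|g\na R\|_2\le\|\chi\na u\|_2+2\eta G\,.
\]
Hence $\LS(\pi')\ge(1-2\eta)^2/(1+9\eta)\ge1-13\eta$.
\end{proof}

\subsection{Slowly varying maximizers}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Write $U_N=U^0+U^1$ with $U^k(\bx)=NF_k(\mu_{\bx})$, and set $V_{\bx}=\frac{\delta F_0}{\delta m}(\mu_{\bx},\cdot)$. Letting $t\to0$ in Assumption~\ref{A1}\ref{Aii} and using $N\W_2^2(\mu_{\bx},\mu_{\by})\le|\by-\bx|^2$, we get
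\begin{equation}\label{eq:tangent}
U^0(\by)-U^0(\bx)\ge\sum_{i=1}^N\left[V_{\bx}(y_i)-V_{\bx}(x_i)\right]-\frac\lambda2|\by-\bx|^2\,.
\end{equation}
Taking $\bx=\bm 0$ and any $f$ with $c(f)<\infty$ gives $U_N(\by)\ge\sum_i[(V_{\bm 0}+f)(y_i)-\frac\lambda2|y_i|^2]-C$. Since $\lambda<\rho$, Herbst's bound shows that $e^{-U_N}$ is integrable.

Next, apply Assumption~\ref{A1}\ref{Ai} along the segment from $\mu_{\bx}$ to $\mu_{\bx^{i\to z}}$. Its point of parameter $s$ is within $\W_1$ distance $s|z-x_i|/N$ of $\mu_{\bx}$, so
\begin{equation}\label{eq:self}
\left|U^0(\bx^{i\to z})-U^0(\bx)-V_{\bx}(z)+V_{\bx}(x_i)\right|\le\frac M{2N}|z-x_i|^2\,.
\end{equation}
In particular $U^0$ is $\mathcal C^1$, with $\na_iU^0(\bx)=D_mF_0(\mu_{\bx},x_i)$. The function $U^1$ is Lipschitz because $\K$ is bounded, and by definition of $f_{\bx}$,
\begin{equation}\label{eq:subgrad}
U^1(\by)-U^1(\bx)\ge\sum_{i=1}^N\left[f_{\bx}(y_i)-f_{\bx}(x_i)\right].
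\end{equation}
Thus $\na_iU^1(\bx)=\na f_{\bx}(x_i)$ wherever $U^1$ is differentiable.

We now check the conditions of Proposition~\ref{prop} with
\[
v_i=w_i+g_i\,,\qquad w_i(z)=U^0(\bx^{i\to z})\,,\qquad g_i=f_{\bx^{i\to0}}\,.
\]

\emph{Condition (a).} For $z\in\R^d$, let $\pi_z\propto\exp(-V_{\bx^{i\to z}}-g_i)$. This local equilibrium satisfies an LSI with constant $\rho$. Since $|\na\ln(\pi_z/\pi_{z'})|\le M|z-z'|/N$, the Talagrand and log-Sobolev inequalities give $\W_2(\pi_z,\pi_{z'})\le\frac M{N\rho}|z-z'|$. As $M<N\rho$, the map sending $z$ to the mean of $\pi_z$ is a contraction, and it has a fixed point $z_0$. We have $e^{-v_i}\propto e^{-R}\pi_{z_0}$ with
\[
|\na R(z)|=|D_mF_0(\mu_{\bx^{i\to z}},z)-D_mF_0(\mu_{\bx^{i\to z_0}},z)|\le\frac MN|z-z_0|\,.
\]
By Lemma~\ref{lem:pert}, (a) holds with the constant $\rho'=\rho-13M\sqrt d/N$.

\emph{Condition (b).} By \eqref{eq:self}, $\B_{v_i}(z,x_i)\ge\B_{V_{\bx}+g_i}(z,x_i)-\frac M{2N}|z-x_i|^2$ for all $z$ and $x_i$. So (b) holds with $K'=K+M/N$. This is the only use of Assumption~\ref{A1}\ref{Av}.

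\emph{Condition (c).} Here $r_i(z)=U^1(\bx^{i\to z})-g_i(z)$. Applying \eqref{eq:subgrad} in both directions between $\bx^{i\to0}$ and $\bx^{i\to z}$ gives
\[
0\le r_i(z)-r_i(0)\le(f_{\bx^{i\to z}}-g_i)(z)-(f_{\bx^{i\to z}}-g_i)(0)\le\eps_N\,.
\]

\emph{Condition (d).} By \eqref{eq:tangent} and \eqref{eq:self},
\[
\B_{U^0}(\by,\bx)\ge\sum_i\B_{w_i}(y_i,x_i)-\frac12\left(\lambda+\frac MN\right)|\by-\bx|^2\,.
\]
By \eqref{eq:subgrad} and the bound $\|\na^2(f_{\bx}-g_i)\|_\infty\le\eps_N$, for almost every $\bx$,
\[
\B_{U^1}(\by,\bx)\ge\sum_i\B_{f_{\bx}}(y_i,x_i)\ge\sum_i\B_{g_i}(y_i,x_i)-\frac{\eps_N}2|\by-\bx|^2\,.
\]
So (d) holds with $\kappa=\lambda+M/N+\eps_N$.

Proposition~\ref{prop} gives the constant $\rho'-\kappa-\eps_N(K'+\rho')$. Since $K'+\rho'\le K+\rho$, this is at least the stated one.
\end{proof}

\subsection{Non-differentiable energies}

We penalize the supremum in \eqref{eq:F1} by a quadratic term, as in the Moreau--Nesterov regularization \cite{Nesterov}. Theorem~\ref{thm:slow} needs $\eps_N$ to be small but not to vanish, so a penalty that changes $U_N$ by a bounded amount is enough.

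\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing $c(f)$ by $\sup_{\mu\in\mathcal P_0}\{\int f\dd\mu-F_1(\mu)\}$ does not change $F_1$. Point evaluations are continuous on $(\K,|\cdot|_\HH)$, so we may assume that $c$ is convex and lower semi-continuous there. Write $\delta=\delta(\eps)$ and $\tau=\delta^2/\eps$, and define
\[
\tilde F_1(\mu)=\sup_{f\in\K}\left\{\int f\dd\mu-c(f)-\frac{|f|_\HH^2}{2\tau N}\right\}.
\]
The energy $F_0+\tilde F_1$ satisfies Assumption~\ref{A1} with the same constants, and
\begin{equation}\label{eq:close}
0\le NF_1-N\tilde F_1\le\frac{L^2}{2\tau}=\frac{\eps L^2}{2\delta^2}\,.
\end{equation}

The function $f\mapsto\sum_jf(x_j)-Nc(f)-|f|_\HH^2/(2\tau)$ is upper semi-continuous and $\tau^{-1}$-strongly concave on the closed convex set $\K$. It therefore has a unique maximizer $f_{\bx}$, and its value at any $f\in\K$ is below the maximum by at least $|f-f_{\bx}|_\HH^2/(2\tau)$. Adding this inequality for two configurations $\bx,\bx'$, we get, with $g=f_{\bx}-f_{\bx'}$,
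\begin{equation}\label{eq:monotone}
|g|_\HH^2\le\tau\sum_{j=1}^N\left[g(x_j)-g(x_j')\right].
\end{equation}
The functions of $\K$ are uniformly Lipschitz, so this shows that $\bx\mapsto f_{\bx}$ is continuous.

If $\bx$ and $\bx'$ are neighbours, \eqref{eq:monotone} gives $|g|_\HH^2\le\tau\|g\|$. Suppose that $|g|_\HH>\delta$. Then $f_{\bx'}+\delta g/|g|_\HH\in\K$ by convexity, and Assumption~\ref{A2} gives $\|g\|\le\eps|g|_\HH/\delta$. Hence $|g|_\HH\le\tau\eps/\delta=\delta$, a contradiction. So $|g|_\HH\le\delta$, and therefore $\|g\|\le\eps$.

Theorem~\ref{thm:slow} now applies to $F_0+\tilde F_1$ with $\eps_N=\eps$. By our choice of $\eps$ and $N$, it gives an LSI with constant $(\rho-\lambda)/2$. We conclude by \eqref{eq:close} and the Holley--Stroock lemma.
\end{proof}

\section{A flat-convex counterexample}\label{sec:counter}

In this section we prove Theorem~\ref{thm:counter}. The test functions are sums of narrow bumps that can locate individual particles. This lets a flat-convex energy imitate a concave one on typical empirical measures, and the imitation creates a bottleneck.

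\subsection{Construction}

Let $\gamma$ be the standard Gaussian measure and $B$ the closed ball of radius $2$ centred at $0$. Fix an odd, non-zero, $1$-Lipschitz function $\theta\in\mathcal C^1$ supported in the unit ball, so that $|\theta|\le1$. Set
\[
\sigma^2=\int\theta^2\dd\gamma\,,\qquad\phi(z)=(1-|z|^2)_+^3\,,\qquad\ell_n=n^{-2/9}\,,\qquad h_n=\ell_n^2/\sigma^2\,.
\]
For a finite, possibly empty, set $A\subset B$ whose points are at mutual distances at least $2\ell_n$, let $f_{n,A}=h_n\sum_{a\in A}\phi((\cdot-a)/\ell_n)$. Define
\[
G_n(\mu)=\sup_A\left\{\int f_{n,A}\dd\mu-\frac{h_n}{2n}|A|-\frac{h_n}{4n}\Big|\sum_{a\in A}\theta(a)\Big|\right\}.
\]
The bumps do not overlap, so $0\le f_{n,A}\le h_n$ and $\|\na^2f_{n,A}\|_\infty\le\|\na^2\phi\|_\infty/\sigma^2$. Also $0\le G_n\le h_n$, and $G_n(\mu)=0$ if every ball of radius $\ell_n$ centred in $B$ has $\mu$-mass at most $1/(2n)$.

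Choose $n_1$ such that $h_{n_1}\le\ln2$ and, for all $n\ge n_1$, every ball of radius $2\ell_n$ has $\gamma$-mass at most $1/(8n)$. This is possible since $n\ell_n^d\to0$. Given $n_1,\dots,n_{k-1}$, choose $n_k>n_{k-1}$ so large that $n_{k-1}h_{n_k}\le1$ and, for every probability measure $\gamma'\le2\gamma$,
\begin{equation}\label{eq:event}
\gamma'^{\otimes n_k}(E_k)\ge\frac34\,,\qquad\text{where }E_k=\{\bx:\ G_{n_j}(\mu_{\bx})=0\text{ for all }j<k\}\,.
\end{equation}
To see that this is possible, take for each $j<k$ the balls of radius $2\ell_{n_j}$ centred on a finite $\ell_{n_j}$-net of $B$. Each has $\gamma'$-mass at most $1/(4n_j)$. By Chebyshev's inequality, with probability tending to one uniformly in $\gamma'$, each has empirical mass at most $1/(2n_j)$.

Set $F_1=\sup_kG_{n_k}$. It has the form \eqref{eq:F1}, with $\K$ the convex hull of the functions $f_{n_k,A}$. This set is bounded in $\mathcal C_b^2$, and its elements are supported in the ball of radius $3$. They have oscillation at most $\ln2$, and hence so does $z\mapsto NF_1(\mu_{\bx^{i\to z}})$. Properties (a) and (b) follow from the Gaussian LSI and the Holley--Stroock lemma.

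\subsection{The effective concave energy}

From now on $N=n_k$, $\ell=\ell_N$, $h=h_N$ and $k\to\infty$. Constants $C$ do not depend on $k$. Since $d\ge7$, we have $N\ell^{d-2}\to0$, and so
\begin{equation}\label{eq:scales}
Nh^2=\sigma^{-4}N^{1/9}\,,\qquad hN^2\ell^d=o(Nh^2)\,.
\end{equation}
Call a particle \emph{isolated} if all the others are at distance more than $4\ell$ from it, and let $D(\bx)$ be the number of non-isolated particles. Set
\[
\Theta(\bx)=\sum_{i=1}^N\theta(x_i)\,,\qquad\omega(z)=h\sup_{a\in B}\left(\phi\Big(\frac{z-a}\ell\Big)-\frac12\right)_+.
\]
The function $\omega$ is even, takes values in $[0,h/2]$, and equals $h/2$ on $B$.

\begin{lem}\label{lem:effective}
For all $\bx\in\R^{dN}$,
\[
-hD\le NG_N(\mu_{\bx})-\sum_{i=1}^N\omega(x_i)+\frac h4|\Theta|\le hD+\frac{\sigma^2}{64}Nh^2\,.
\]
\end{lem}

\begin{proof}
For the lower bound, let $A$ consist of the projections onto $B$ of the isolated particles with $\omega(x_i)>0$. Each projection is within distance $\ell$ of its particle, so $A$ is admissible. We have $\sum_if_{N,A}(x_i)-\frac h2|A|\ge\sum_i\omega(x_i)-\frac h2D$. Moreover $\sum_{a\in A}\theta(a)$ is the sum of $\theta$ over all isolated particles, so its absolute value is at most $|\Theta|+D$. The lower bound follows.

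For the upper bound, choose $s\in\{-1,1\}$ with $s\Theta=|\Theta|$, and set $\omega_s=\omega-sh\theta/4$, which is non-negative. Then $NG_N(\mu_{\bx})\le\sup_A\sum_{a\in A}T_a$, where
\[
T_a=h\sum_{i=1}^N\phi\Big(\frac{x_i-a}\ell\Big)-\frac h2-\frac{sh}4\theta(a)\,.
\]
The open balls of radius $\ell$ around the points of $A$ are disjoint. If the ball around $a$ contains no particle, then $T_a\le0$. If it contains $j\ge2$ particles, then none of them is isolated and $T_a\le hj$.

Suppose it contains exactly one particle $x_i$. If $x_i\notin B$, then $\theta(a)=\theta(x_i)=0$ and $T_a\le\omega_s(x_i)$. If $x_i\in B$, we use $\phi(z)\le1-|z|^2$ for $|z|\le1$ to get
\[
T_a\le\omega_s(x_i)+h\left(\frac{|x_i-a|}4-\frac{|x_i-a|^2}{\ell^2}\right)\le\omega_s(x_i)+\frac{h\ell^2}{64}\,.
\]
Summing over $a$, and using $\omega_s\ge0$ and $\ell^2=\sigma^2h$, gives the upper bound.
\end{proof}

\subsection{The bottleneck}

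Let $\tilde\gamma\propto e^{-\omega}\gamma$ and $\Psi(\bx)=NF_1(\mu_{\bx})-\sum_i\omega(x_i)$, so that $m_*^N=Z^{-1}e^{-\Psi}\tilde\gamma^{\otimes N}$ for a normalizing constant $Z$. We have $F_1\ge G_N$ everywhere. On $E_k$ we also have $NF_1(\mu_{\bx})\le NG_N(\mu_{\bx})+1$, because $NG_{n_j}\le n_kh_{n_{k+1}}\le1$ for $j>k$.

\emph{Lower bound on $Z$.} The probability measure $\gamma'\propto e^{h\theta/4}\tilde\gamma$ satisfies $\gamma'\le e^h\gamma\le2\gamma$. Under $\gamma'^{\otimes N}$, the mean of $D$ is at most $CN^2\ell^d$. By Markov's inequality and \eqref{eq:event}, the set $E_k\cap\{D\le4CN^2\ell^d\}$ has $\gamma'^{\otimes N}$-mass at least $1/2$. Integrating over this set, and using Lemma~\ref{lem:effective} with $|\Theta|\ge\Theta$,
\[
Z\ge\frac12\left(\int e^{h\theta/4}\dd\tilde\gamma\right)^N\exp\left(-1-4ChN^2\ell^d-\frac{\sigma^2}{64}Nh^2\right).
\]
By symmetry, $\int e^{h\theta/4}\dd\tilde\gamma=\int\cosh(h\theta/4)\dd\tilde\gamma=1+\sigma^2h^2/32+o(h^2)$. With \eqref{eq:scales}, this gives
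\begin{equation}\label{eq:Z}
\ln Z\ge\left(\frac{\sigma^2}{64}-o(1)\right)Nh^2\,.
\end{equation}

\emph{Exponential moment of $D$.} Let $D'$ count the indices $i$ such that $|x_i-x_j|\le4\ell$ for some $j<i$. The non-isolated particles not counted by $D'$ are at mutual distances more than $4\ell$, and each is within $4\ell$ of a particle counted by $D'$. A volume comparison gives $D\le(1+3^d)D'$. Under $\tilde\gamma^{\otimes N}$, given the previous particles, each index is counted by $D'$ with probability at most $CN\ell^d$. Hence
\[
\int e^{hD}\dd\tilde\gamma^{\otimes N}\le\left(1+CN\ell^d\big(e^{(1+3^d)h}-1\big)\right)^N=e^{o(Nh^2)}\,.
\]

\emph{Conclusion.} Let $S=\{|\Theta|\le\sqrt N\}$. By the lower bound in Lemma~\ref{lem:effective}, $-\Psi\le h\sqrt N/4+hD$ on $S$. Since $h\sqrt N=o(Nh^2)$, the last display, \eqref{eq:Z} and \eqref{eq:scales} give
\[
m_*^N(S)\le\exp\left(-\left(\frac1{64\sigma^2}-o(1)\right)N^{1/9}\right).
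\]
The measure $m_*^N$ is invariant under $\bx\mapsto-\bx$, as one sees by replacing $A$ with $-A$ in the definition of $G_n$. The Lipschitz function $u=\max(-1,\min(1,\Theta/\sqrt N))$ is odd, so it has mean zero and variance at least $1-m_*^N(S)$. Its gradient has norm at most $1$ and vanishes outside $S$. The Poincar\'e constant of $m_*^N$ is therefore at most $m_*^N(S)/(1-m_*^N(S))$. This proves (c) and completes the proof of Theorem~\ref{thm:counter}.\qed

\end{document}
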